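# The exact local rate of Riemannian gradient descent under a preconditioned metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** A preconditioned metric is meant to accelerate Riemannian gradient descent by lowering the condition number $\kappa$ of the Hessian. For Armijo backtracking with initial stepsize $s_0$, factor $\rho$ and sufficient-decrease constant $a$, the available theory guarantees a relative progress of order only $a\rho/\kappa$ per iteration. We prove that, for $a\le 1/10$ and $\rho\ge 1/2$, the worst-case local rate is exactly
$$\max\Big\{1-s_0\lambda_{\min},\ 1-2a,\ \frac{\kappa-1}{\kappa+1}\Big\}.$$
For all other parameters, we determine the worst-case progress up to an absolute constant. The results hold for every metric and retraction, and allow non-isolated minimizers. For canonical correlation analysis and truncated singular value decomposition, we prove that the metric of Gao, Peng and Yuan does not increase the condition number, whatever its regularization parameter. We also obtain rates that allow repeated singular values.

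**Key words.** Riemannian optimization; preconditioned metric; Armijo backtracking; worst-case rate; canonical correlation analysis

**MSC codes.** 65K05; 90C30; 65F15; 53B21

## 1. Introduction

Let $f$ be a smooth function on a product manifold $\mathcal M=\mathcal M_1\times\cdots\times\mathcal M_K$, where $K\ge1$. This paper concerns the problem
$$\min_{x\in\mathcal M} f(x).\tag{1.1}$$
Canonical correlation analysis (CCA) [14], truncated singular value decomposition (SVD) [13] and tensor completion [6] all have this form. We study Riemannian gradient descent (RGD) with Armijo backtracking, whose parameters are $s_0>0$ and $a,\rho\in(0,1)$.

**Related works and motivation.** The metric determines the extreme eigenvalues $\lambda_{\min},\lambda_{\max}$ of the Riemannian Hessian at a minimizer $x^*$, and hence $\kappa=\lambda_{\max}/\lambda_{\min}$. Mishra and Sepulchre [8], Shustin and Avron [14], and Gao, Peng and Yuan [6] designed metrics to reduce $\kappa$. More recently, Peng and Gao [9] minimized $\kappa$ over a family of reshaped constraints.

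The acceleration result of [6] rests on the following estimate [6, Theorem 2.5], which follows [1, Theorem 4.5.6]. With $\Delta_t:=f(x^{(t)})-f(x^*)$, it states that for large $t$
$$\frac{\Delta_{t+1}}{\Delta_t}\le 1-\min\Big\{2as_0\lambda_{\min},\ \frac{4a(1-a)\rho}{\kappa}\Big\}.\tag{1.2}$$
This is combined with a comparison of condition numbers for CCA [6, Proposition 4.5], which requires distinct singular values and a sufficiently small regularization parameter. The term $4a(1-a)\rho/\kappa$ also appears in the sum-of-squares analysis of Armijo's rule for strongly convex functions [15].

Sharp rates are known for other stepsizes. Exact line search has the Kantorovich factor $(\kappa-1)/(\kappa+1)$; see [2, 3]. Feng, Henning and Tang [4] obtained the optimal constant-step rate for a preconditioned Riemannian method near non-isolated Gross–Pitaevskii ground states. Yang and Yuan [16] determined the worst-case rate of the Barzilai–Borwein method. Since $a$ is usually tiny, (1.2) is much weaker than these results. This raises the question:

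> *How fast does RGD with Armijo backtracking really converge under a given metric?*

**Example 1.1.** Take $\kappa=2380$, the value reported for the preconditioned CCA experiment in [6]. Let $\rho=1/2$, $a=10^{-3}$ and $s_0\lambda_{\min}\ge 2/(\kappa+1)$. Estimate (1.2) allows about $2.7\times10^6$ iterations for each tenfold reduction of $\Delta_t$. By Theorems 2.4 and 2.5 below, the true asymptotic worst case is about $1370$ iterations.

**Contributions.** We determine the worst-case local rate exactly for $a\le1/10$, $\rho\ge1/2$ and every $\kappa\ge1$. Once $2a$ and $s_0\lambda_{\min}$ are at least $2/(\kappa+1)$, backtracking has the same worst-case rate as exact line search. This conclusion fails for $\rho<\rho_*\approx0.3608$, and for large $\kappa$ this threshold is sharp as $a\to0$.

For arbitrary parameters, the asymptotic worst-case number of iterations per digit is of order
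$$\frac1{s_0\lambda_{\min}}+\frac1a+\frac1{\rho(1-a)}+\frac{\kappa}{\rho}.$$
Thus $1/a$ and $\kappa$ add, whereas they multiply in (1.2). Our bounds concern many consecutive steps. This is necessary, because no single-step bound can avoid the product; see Remark 4.2. Table 1 compares the results.

*Table 1. Asymptotic contraction of $\Delta_t$ per iteration.*

| Result | Parameters | Factor | Minimizer |
|---|---|---|---|
| [6, Theorem 2.5] | all | $1-\min\{2as_0\lambda_{\min},\,4a(1-a)\rho/\kappa\}$ | nondegenerate |
| Theorem 2.4(i), sharp in order | all | $(1-\min\{s_0\lambda_{\min},2a,2\rho(1-a),\frac{2\rho}{\kappa+1}\})^2$ | Morse–Bott |
| Theorem 2.4(ii), exact | $a\le\frac1{10}$, $\rho\ge\frac12$ | $\max\{1-s_0\lambda_{\min},1-2a,\frac{\kappa-1}{\kappa+1}\}^2$ | Morse–Bott |

We also strengthen the second half of the acceleration result in [6]. We remove the smallness assumption from its comparison of condition numbers, and we prove rates for CCA and SVD without a singular value gap.

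**Organization.** Section 2 states the main results. Section 3 proves the upper bounds and section 4 the lower bounds. Sections 5 and 6 contain the applications, and section 7 concludes.

## 2. Local convergence on product manifolds

In this section, we describe the method and the assumptions, and then state the main results.

### 2.1. Riemannian gradient descent

Let $g$ be any Riemannian metric on $\mathcal M$ and $\mathrm R$ any retraction. RGD is the iteration
$$x^{(t+1)}=\mathrm R_{x^{(t)}}\big(-s_t\operatorname{grad}_g f(x^{(t)})\big).$$

**Definition 2.1** (Armijo backtracking). The stepsize $s_t$ is the largest $s\in\{s_0,\rho s_0,\rho^2s_0,\dots\}$ such that, at $x=x^{(t)}$,
$$f(x)-f\big(\mathrm R_x(-s\operatorname{grad}_g f(x))\big)\ge as\,\|\operatorname{grad}_g f(x)\|_x^2.\tag{2.1}$$
Iterations are numbered from $t=1$, so $s_0$ always denotes the initial trial stepsize.

**Assumption 2.2.** The iterates have nonzero gradients and converge to a local minimizer $x^*$ with the *Morse–Bott property*. That is, near $x^*$ the set $\mathcal S=\{x:f(x)=f(x^*)\}$ is an embedded $C^1$ submanifold, and $\mathrm T_{x^*}\mathcal S=\ker\operatorname{Hess}_g f(x^*)$.

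The Morse–Bott property holds when the Hessian is positive definite. It is equivalent to a local Polyak–Łojasiewicz inequality [12]. Under Assumption 2.2, $\Delta_t$ is positive and decreasing, and the Hessian is nonzero. From now on, $\lambda_{\min}$ and $\lambda_{\max}$ denote its extreme *positive* eigenvalues, $\kappa$ is their ratio, and
$$\theta:=2(1-a).$$

**Definition 2.3** (rate). The sequence has *rate at most $r$* if, for every $q\in(r,1)$, there are $C$ and $T$ such that
$$\Delta_{t+j}\le Cq^{2j}\Delta_t\qquad\text{for all }t\ge T,\ j\ge0.\tag{2.2}$$
In that case the *root factor* $\limsup_t\Delta_t^{1/(2t)}$ is at most $r$.

### 2.2. Sharp local rates

The function $h(u):=\log(1-u)-u+2$ is decreasing on $(0,1)$. Define $\rho_*\approx0.3608$ by $h(2\rho_*)=0$, and set
$$\gamma(\tau,\kappa):=\min\Big\{\tau,\ 2a,\ \rho\theta,\ \frac{2\rho}{\kappa+1}\Big\},\qquad r_\star(\tau,\kappa):=\max\Big\{1-\tau,\ 1-2a,\ \frac{\kappa-1}{\kappa+1}\Big\}.$$
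Without arguments, $\gamma$ and $r_\star$ denote the values at $(s_0\lambda_{\min},\kappa)$.

**Theorem 2.4.** *Let Assumption 2.2 hold.*

(i) *For all $a,\rho\in(0,1)$, the rate is at most $1-\gamma$.*

(ii) *If $a\le1/10$ and $\rho\ge1/2$, the rate is at most $r_\star$.*

(iii) *If $\rho(1-a)>\rho_*$, there is $\kappa_0=\kappa_0(a,\rho)$ such that the rate is at most $r_\star$ whenever $\kappa\ge\kappa_0$.*

Part (i) gives a strictly smaller factor than (1.2) for all parameters. To see this, consider $1-(1-\gamma)^2=\gamma(2-\gamma)$. Since $\gamma<\theta$, it exceeds $2a\gamma$, which settles the cases $\gamma=s_0\lambda_{\min}$ and $\gamma=\rho\theta$. For $\gamma=2a$ it equals $4a(1-a)$. In the last case it exceeds $4\rho\kappa/(\kappa+1)^2\ge\rho/\kappa$.

Fix $a$ and $\rho$. For $\tau>0$ and $\bar\kappa\ge1$, let $r_{\rm wc}(\tau,\bar\kappa)$ be the supremum of the root factor over all problems, initial stepsizes and sequences satisfying Assumption 2.2, $s_0\lambda_{\min}\ge\tau$ and $\kappa\le\bar\kappa$. These are the same data that enter (1.2).

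**Theorem 2.5.** *The following statements hold.*

(i) *If $a\le1/10$ and $\rho\ge1/2$, then $r_{\rm wc}(\tau,\bar\kappa)=r_\star(\tau,\bar\kappa)$.*

(ii) *For all $a,\rho\in(0,1)$, we have $\gamma(\tau,\bar\kappa)\le1-r_{\rm wc}(\tau,\bar\kappa)\le42\,\gamma(\tau,\bar\kappa)$.*

(iii) *Let $\rho<\rho_*$ and $a\in(0,1)$. For every sufficiently large $\kappa$, there are a quadratic on $\mathbb R^2$ with condition number $\kappa$, an initial stepsize and an initial point whose root factor exceeds $r_\star$.*

## 3. Developing Lyapunov functions on the spectrum

We first reduce Theorem 2.4 to a general criterion for a linear iteration. We then construct Lyapunov functions for that iteration.

Take a chart centered at $x^*$ in which $g_{x^*}$ is the standard inner product. Let $\mathbf H$ be the matrix of $\operatorname{Hess}_g f(x^*)$, and let $y_t$ be the coordinate gradient of $f$ at $x^{(t)}$. Write
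$$Q(y):=\frac{\langle y,\mathbf Hy\rangle}{\|y\|^2},\qquad E(y):=\frac12\langle y,\mathbf H^\dagger y\rangle,$$
where $\mathbf H^\dagger$ is the pseudoinverse.

**Lemma 3.1.** *Under Assumption 2.2, the following hold as $t\to\infty$.*

(a) *$y_{t+1}=(\mathbf I-s_t\mathbf H)y_t+o(\|y_t\|)$, $\operatorname{dist}(y_t,\operatorname{range}\mathbf H)=o(\|y_t\|)$, and $\Delta_t=(1+o(1))E(y_t)$.*

(b) *$\inf_t s_t>0$ and $s_tQ(y_t)\le\theta+o(1)$. If $s_t\ne s_0$, then $s_tQ(y_t)\ge\rho\theta-o(1)$.*

*Proof.* See Appendix A. ∎

Consider a pair $(y,s)$ with $0\ne y\in\operatorname{range}\mathbf H$ and $0<s\le s_0$, and put $\vartheta:=sQ(y)$. The pair is *admissible* if
$$\vartheta\le\theta,\qquad\text{and}\qquad s=s_0\ \text{ or }\ \vartheta\ge\rho\theta.\tag{3.1}$$
An *orbit* is an infinite sequence of admissible pairs with $y_{t+1}=(\mathbf I-s_t\mathbf H)y_t$.

Following Akaike [2], we describe $y$ by its spectral weights $p=(p_\lambda)$. Here $p_\lambda$ is the squared norm of the component of $y$ in the $\lambda$-eigenspace. A step replaces $p$ by
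$$p^+_\lambda=(1-s\lambda)^2p_\lambda.$$
For any function of $p$, a superscript $+$ denotes its value at $p^+$. We write $G:=\sum_\lambda p_\lambda$, so that $\vartheta G=\sum_\lambda s\lambda p_\lambda$.

**Proposition 3.2.** *Let Assumption 2.2 hold and let $r\in(0,1)$. Suppose that each nonempty set $\Lambda$ of positive eigenvalues admits a continuous function $\Phi:(0,\infty)^\Lambda\to(0,\infty)$, homogeneous of degree one, with the following property:*
$$\Phi^+\le r^2\Phi\quad\text{for every admissible pair such that $p$ and $p^+$ have support $\Lambda$.}$$
*Then the rate is at most $r$.*

The function $\Phi$ may tend to zero at the boundary of the orthant, and we will use this freedom. The selection of times in the proof is in the spirit of Pliss [10]. Compactness arguments for homogeneous gradient dynamics were used for the Barzilai–Borwein method in [17].

*Proof.* Along an orbit,
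$$E(y_{t+1})=E(y_t)-\tfrac12 s_t\big(2-s_tQ(y_t)\big)\|y_t\|^2<E(y_t).$$
With $\Delta_t:=E(y_t)$, an orbit therefore has decreasing $\Delta_t$, and it satisfies all conclusions of Lemma 3.1. Call it *$q$-slow* if $\Delta_{1+j}\ge q^{2j}\Delta_1$ for all $j\ge0$.

*Step 1.* Suppose that the RGD sequence, or an orbit, violates (2.2) for some $q\in(0,1)$ and all $C,T$. Then for each $k$ there is $t_k\ge k$ with
$$\Delta_{t_k+j}\ge q^{2j}\Delta_{t_k}\qquad(0\le j\le k).$$
Otherwise, from every $t\ge k$ we could advance by some $j\in\{1,\dots,k\}$ steps and gain the factor $q^{2j}$. Repeating this and using monotonicity would give (2.2) with $C=q^{-2k}$.

For fixed $j$, the vectors $y_{t_k+j}/\|y_{t_k}\|$ are bounded by Lemma 3.1(a). They stay away from zero because $\Delta_t$ is comparable to $\|y_t\|^2$. Along a diagonal subsequence, the pairs $(y_{t_k+j}/\|y_{t_k}\|,s_{t_k+j})$ converge for every $j$. By Lemma 3.1, the limits form a $q$-slow orbit.

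*Step 2.* If the conclusion fails, Step 1 gives an orbit that is $q$-slow for some $q\in(r,1)$. Among all such orbits and all such $q$, choose one whose initial support $\Lambda$ has the fewest elements.

Fix $q'\in(r,q)$. The chosen orbit violates (2.2) for $q'$. Hence Step 1 gives a $q'$-slow orbit starting at $\bar y=\lim_k y_{t_k}/\|y_{t_k}\|$. Supports cannot grow along an orbit, so the support of $\bar y$ lies in $\Lambda$. By minimality it equals $\Lambda$.

It follows that every $y_t$ has support $\Lambda$, and that
$$\Phi(p(y_{t_k}))/\|y_{t_k}\|^2\to\Phi(p(\bar y))>0.$$
However, $\Phi(p(y_t))=O(r^{2t})$, whereas $\|y_t\|^2\ge2\lambda_{\min}q^{2(t-1)}E(y_1)$. Since $q>r$, this is a contradiction. ∎

### 3.1. Arbitrary line-search parameters

The first Lyapunov function combines the lowest spectral weight with the total weight.

*Proof of Theorem 2.4(i).* Fix $\bar v\in(0,\gamma)$. It suffices to apply Proposition 3.2 with $r=1-\bar v$. Put $v_*:=\bar v/\rho$ and $n:=2/v_*$, so that $v_*<\min\{1,\theta\}$ and $n>\kappa+1$.

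Given $\Lambda$ and an admissible pair, let $\lambda_1:=\min\Lambda$ and $v:=s\lambda_1$. Since $s_0\lambda_1>\bar v$, we have
$$v\le\vartheta\le(n-1)v,\qquad\vartheta\le\theta<2-\bar v,\qquad v<\bar v\ \Rightarrow\ \vartheta\ge\rho\theta.\tag{3.2}$$

Suppose first that $\theta\ge2-v_*$. Then $v<\bar v$ would give $\rho\theta<(n-1)\bar v=\rho(2-v_*)$, which is false. Hence $|1-v|\le1-\bar v$, and $\Phi=p_{\lambda_1}$ works.

Now suppose that $\theta<2-v_*$, and define
$$b:=\frac{\theta-v_*}{1-v_*}\in(0,2),\qquad\chi:=nb,\qquad\Phi:=p_{\lambda_1}\Big(\frac G{p_{\lambda_1}}\Big)^{2/\chi}.$$
Since $p^+$ has support $\Lambda$, we have $v\ne1$. The inequality $\Phi^+\le r^2\Phi$ reads
$$\Gamma:=\frac{G^+}{(1-v)^2G}\le\Big(\frac{1-\bar v}{|1-v|}\Big)^{\chi}.\tag{3.3}$$

We use two estimates. For $\lambda\in\Lambda$,
$$(1-s\lambda)^2-(1-v)^2=(s\lambda-v)(s\lambda+v-2)\le(s\lambda-v)(nv-2).$$
Averaging with the weights $p_\lambda/G$ gives
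$$\Gamma\le1+\frac{(\vartheta-v)(nv-2)}{(1-v)^2}.\tag{3.4}$$
The second estimate is
$$P(z):=1+\chi z+(\chi-n)z^2\le|1+z|^\chi\qquad\text{if }\chi\ge2\text{ or }z>-1.\tag{3.5}$$
It follows from Bernoulli's inequality and the following bounds, which use $n>2$ and $\chi<2n$:

- for $\chi\ge2$, $P(z)\le1+\frac\chi2((1+z)^2-1)$;
- for $1\le\chi<2$, $P(z)\le1+\chi z$;
- for $\chi<1$, $P(z)\le(1+z)(1+(\chi-1)z)$.

*Case 1: $\bar v\le v\le v_*$.* Then (3.4) gives $\Gamma\le1$, which implies (3.3).

*Case 2: $v>v_*$.* Put $z=(v-v_*)/(1-v)$. Then $(\theta-v)/(1-v)=b+(b-1)z$ and $(nv-2)/(1-v)=nz$. Using $\vartheta\le\theta$ in (3.4) gives $\Gamma\le P(z)$. If $\chi<2$, then $b<1$, so $v\le\theta<1$ and $z>0$. Thus (3.5) always applies. Since $|1+z|=(1-v_*)/|1-v|$ and $v_*>\bar v$, we obtain (3.3).

*Case 3: $v<\bar v$.* Put $\tilde v=v/\rho<v_*$ and
$$\tilde z=\frac{\tilde v-v_*}{1-\tilde v}<0,\qquad\tilde b=\frac{\theta-\tilde v}{1-\tilde v}=b+(b-1)\tilde z,\qquad\zeta=\frac{\rho-v}{1-v}\in(0,1).$$
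Let $z=\zeta\tilde z=(v-\bar v)/(1-v)>-1$. Then
$$\frac{\rho\theta-v}{1-v}=\zeta\tilde b,\qquad\frac{nv-2}{1-v}=nz-2(1-\zeta)<0.$$
Using $\vartheta\ge\rho\theta$ in (3.4), we get
$$\Gamma\le1+\zeta\tilde b\big(nz-2(1-\zeta)\big)=P(z)-\zeta(1-\zeta)(\chi\tilde z+2\tilde b).$$
By (3.2), $\theta\le(n-1)\tilde v$, which is the inequality $n\tilde z\ge\tilde b-2$. Hence
$$\chi\tilde z+2\tilde b\ge(b+2)\tilde b-2b.$$
If $b\le1$, then $\tilde b\ge b$ and the right side is at least $b^2$. If $b>1$, then $\theta>1$ and $\tilde b>1$, so it is at least $2-b$. Therefore $\Gamma\le P(z)$. Since $1+z=(1-\bar v)/(1-v)$, (3.5) gives (3.3). ∎

### 3.2. An explicit prefactor

Multiplying all eigenvalues by a constant and dividing all stepsizes by it changes neither (3.1) nor $p^+$. We use such rescalings freely. Given $r\in(0,1)$, put $\ell:=1-r$ and $L:=1+r$. For weights supported in $[\ell,L]$, define
$$A:=\ell\sum_\lambda p_\lambda\frac{L-\lambda}{\lambda},\qquad B:=\sum_\lambda p_\lambda(\lambda-\ell),\qquad D:=\sum_\lambda p_\lambda(L-\lambda)\ge A.$$
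For a quadratic, $A$ is a multiple of the familiar quantity $f-f(x^*)-\|\nabla f\|^2/(2L)$.

**Lemma 3.3.** *If $s\ge1$ and $\vartheta\le L$, then $A^+\le r^2A$. For every $s$,*
$$B^+\le(sL-1)^2B+(1-s)^2D.$$

*Proof.* Since $(1-s\lambda)^2-r^2=(s\lambda-L)(s\lambda-\ell)$, expansion gives
$$\frac{L-\lambda}\lambda\big[(1-s\lambda)^2-r^2\big]=2r(s-1)(s\lambda-L)-\frac{\lambda-\ell}\lambda(s\lambda-L)^2.$$
Similarly,
$$(\lambda-\ell)(1-s\lambda)^2=(\lambda-\ell)(sL-1)^2+(L-\lambda)(1-s)^2-(L-\lambda)\big(s(\lambda+r)-1\big)^2.$$
In each identity, drop the last term and sum with the weights $p_\lambda$. ∎

The constant $C$ produced by Proposition 3.2 is not explicit. The next result makes it explicit while losing at most a factor $1-a$ in $\gamma$.

**Proposition 3.4.** *Let Assumption 2.2 hold, and let $\hat\gamma:=\min\{s_0\lambda_{\min},2a,\rho\theta/(\kappa+1)\}$. For every $q\in(1-\hat\gamma,1)$, inequality (2.2) holds for some $T$ with $C=1/(1-\rho)$.*

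*Proof.* Take $r\in(1-\hat\gamma,q)$ and rescale so that $\lambda_{\min}=\ell$. From $\ell<\hat\gamma$ we obtain
$$s_0>1,\qquad\theta<L,\qquad\rho\theta>\lambda_{\max},\qquad\lambda_{\max}=\kappa\ell<\rho L.$$
Let $A_t$ be the value of $A$ at the projection of $y_t$ onto $\operatorname{range}\mathbf H$. On this range,
$$(1-\lambda_{\max}/L)\,2\ell LE\le A\le2\ell LE.$$
By Lemma 3.1, eventually $s_t\ge1$ and the projected gradient has $\vartheta\le L$. Lemmas 3.1 and 3.3 then give $A_{t+1}\le(r^2+o(1))A_t\le q^2A_t$ for large $t$. The claim follows from $\Delta_t=(1+o(1))E(y_t)$ and $1-\lambda_{\max}/L>1-\rho$. ∎

### 3.3. The exact rate

A Lyapunov function that gives $r_\star$ must be tight in two situations. One is a zigzag between the extreme eigenvectors. The other is a repeated overshoot along a single eigenvector. We use a maximum of two expressions to cover both.

*Proof of Theorem 2.4(ii).* Let $r=r_\star\in[4/5,1)$. Given $\Lambda$, rescale so that $\min\Lambda=\ell$. The definition of $r_\star$ and the assumptions on $a,\rho$ give
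$$\Lambda\subset[\ell,L],\qquad s_0\ge1,\qquad\theta\le L,\qquad\rho\theta\ge\frac9{10}\ge1-\frac r8.\tag{3.6}$$
Define
$$\Phi:=p_\ell^{L/2}Z^{\ell/2},\qquad Z:=\max\{B,\,c_0A\},\qquad c_0:=\frac{L}{2\mathrm e\,r}.$$
This function is continuous, positive and homogeneous of degree one.

For an admissible pair, put
$$z:=\frac{L\,(r-|1-s\ell|)}{r\ell},\qquad\text{so that}\qquad|1-s\ell|=r\Big(1-\frac{\ell z}L\Big)\le r\,\mathrm e^{-\ell z/L}.$$
Then $(p_\ell^+/p_\ell)^{L/2}\le r^L\mathrm e^{-\ell z}$. Since $L+\ell=2$, the inequality $\Phi^+\le r^2\Phi$ follows from
$$Z^+\le r^2\mathrm e^{2z}Z.\tag{3.7}$$

*Case 1: $1\le s\le1/\ell$.* Here $z=L(s-1)/r$. For every $\lambda\in[\ell,L]$,
$$|1-s\lambda|\le sL-1=r(1+z)\le r\mathrm e^z.$$
Each weight is multiplied by at most $r^2\mathrm e^{2z}$, which proves (3.7).

*Case 2: $s>1/\ell$.* Since $s\ell\le\vartheta\le L$, we have $r\ell z/L=L-s\ell\ge0$. Lemma 3.3 gives $A^+\le r^2A$, so it remains to bound $B^+$. We have
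$$sB=(\vartheta-s\ell)G\le\frac{r\ell z}LG,\qquad A\ge\ell(s-1)G.$$
The second inequality uses $\sum_\lambda p_\lambda/\lambda\ge G/Q(y)\ge sG/L$, by Jensen's inequality. Moreover, $sL\ell>1$ implies $(sL-1)^2\le L^2s(s-1)$. Using $2z\le\mathrm e^{2z-1}$, we conclude that
$$B^+\le(sL-1)^2B\le L^2s(s-1)B\le LrzA\le r^2\mathrm e^{2z}c_0A.$$

*Case 3: $s<1$.* Now $s\ne s_0$, so $\vartheta\ge1-r/8$ by (3.6). Put $w:=-z=L(1-s)/r>0$. Then $sL-1=r(1-w)$ and $\vartheta-s\ell\ge7r/8$. Hence $B>0$ and
$$0\le\frac DB=\frac{sL-\vartheta}{\vartheta-s\ell}\le\frac{9-8w}7.\tag{3.8}$$

We first bound $B^+$. Lemma 3.3, (3.8) and $7L^2>18$ give
$$B^+\le r^2\psi(w)B,\qquad\psi(w):=(1-w)^2+\frac{w^2(9-8w)}{18}.$$
We have $\psi(0)=1$ and, for $w\ge0$,
$$\big(\mathrm e^{2w}\psi(w)\big)'=-w\,\mathrm e^{2w}\Big(1-\frac53w+\frac89w^2\Big)\le0,$$
because the quadratic factor has negative discriminant. Thus $B^+\le r^2\mathrm e^{-2w}B$.

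Next we bound $A^+$. For $\lambda\in[\ell,L]$ we have $|1-s\lambda|\le1-s\ell\le r\mathrm e^{\ell w/L}$. Together with $A\le D$ and (3.8), this yields
$$c_0A^+\le r^2\mathrm e^{-2w}B\cdot c_0\,\mathrm e^{4w/L}\,\frac{9-8w}7.$$
Since $r\ge4/5$, we have $c_0\le9/(8\mathrm e)$ and $4/L\le20/9$. The maximum of $\mathrm e^{20w/9}(9-8w)$ is $\frac{18}5\mathrm e^{3/2}$, attained at $w=27/40$. Therefore
$$c_0\,\mathrm e^{4w/L}\,\frac{9-8w}7\le\frac{81}{140}\sqrt{\mathrm e}<1.$$

This proves (3.7) in all cases, and Proposition 3.2 completes the proof. ∎

Theorem 2.4(iii) uses a simpler Lyapunov function; see Appendix B.

## 4. Matching lower bounds

In this section, we prove Theorem 2.5. All examples are quadratics $f(x)=\frac12\langle x,\mathbf Hx\rangle$ with the Euclidean metric and $\mathrm R_x(\eta)=x+\eta$. For them, (2.1) is exactly the condition $sQ(y)\le\theta$.

**Lemma 4.1.** *Let $\mathbf H=\operatorname{diag}(1/\kappa,1)$ and $\theta<u<\min\{1,\theta\}\kappa$. Put*
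$$\alpha:=\Big(\frac{1-u}{1-u/\kappa}\Big)^2,\qquad\beta:=\Big(\frac{1-\rho u}{1-\rho u/\kappa}\Big)^2.$$
*Assume that $0<\beta<1<\alpha$ and that both of the following hold:*

- *$\alpha\le1/\rho$ or $\rho u\le\theta$;*
- *$s_0=u$, or $\beta\ge\rho$ and $s_0=u\rho^{-k}$ for an integer $k\ge1$.*

*Then some initial point has root factor*
$$(1-u/\kappa)^\omega(1-\rho u/\kappa)^{1-\omega},\qquad\omega:=\frac{\log(1/\beta)}{\log(\alpha/\beta)}.$$

*Proof.* Let $\xi=p_1/p_{1/\kappa}$. Then $Q=(1/\kappa+\xi)/(1+\xi)$ is increasing in $\xi$, and $Q/\xi$ is decreasing. Start at the value $\xi_*$ for which $uQ=\theta$, and let $J=(\beta\xi_*,\alpha\xi_*]$.

On $J$ we have $\beta\theta<uQ\le\min\{\alpha\theta,u\}$. Hence $\rho u$ passes the Armijo test on $J$, and every trial stepsize above $u$ fails it. If $\xi\le\xi_*$, the step is $u$ and $\xi$ becomes $\alpha\xi$. Otherwise the step is $\rho u$ and $\xi$ becomes $\beta\xi$. So $J$ is invariant.

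As $\log\xi$ stays bounded, the step $u$ has asymptotic frequency $\omega$. Moreover, $\Delta_t$ is comparable to $p_{1/\kappa}$, which gives the formula. ∎

*Proof of Theorem 2.5.* We first show that, for all parameters,
$$r_{\rm wc}(\tau,\bar\kappa)\ge\max\Big\{1-\tau,\ |1-\theta|,\ 1-\rho\theta,\ \frac{\bar\kappa-1}{\bar\kappa+1}\Big\}.\tag{4.1}$$
Only positive entries need attention.

For $f(x)=x^2/2$ on $\mathbb R$, the accepted stepsize $s$ is constant and the root factor is $|1-s|$. Taking $s_0=\theta\rho^{-k}\ge\tau$ gives $|1-\theta|$. Taking $s_0$ slightly larger gives factors that tend to $|1-\rho\theta|$. If $\tau\le\theta$, taking $s_0=\tau$ gives $|1-\tau|$. If $\tau>\theta$, the first entry of (4.1) is smaller than the third.

Let $r=(\bar\kappa-1)/(\bar\kappa+1)$. We may assume that $|1-\theta|<r$. Take $\mathbf H=\operatorname{diag}(1-r,1+r)$, $s_0=\rho^{-k}$ with $k$ large, and $Q(y_1)=\theta$. Every accepted stepsize is $1$, and $y_{t+1}=\operatorname{diag}(r,-r)y_t$. This proves (4.1). Such two-point orbits are familiar from steepest descent and its relaxed versions [2, 7, 11].

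(i) Combine (4.1) with Theorem 2.4(ii).

(ii) The left inequality is Theorem 2.4(i). For the right one, write $\kappa=\bar\kappa$ and $\gamma=\gamma(\tau,\bar\kappa)$. By (4.1), only the case $\gamma=2\rho/(\kappa+1)\ge\rho/\kappa$ remains. If $\rho\ge1/16$ or $\theta\kappa\le12$, then (4.1) gives $1-r_{\rm wc}\le16\gamma$.

Otherwise $\kappa>6$, and we take $u=3$ in Lemma 4.1. Then $4<\alpha<16<1/\rho$ and $\rho<(1-3\rho)^2\le\beta<1$. Hence $s_0$ may be taken so large that $s_0\lambda_{\min}\ge\tau$. Also $\omega\le-\log(1-3\rho)/\log2\le6\rho$. Since $-\log(1-x)\le2x$ on $[0,1/2]$,
$$1-r_{\rm wc}\le\frac{6\omega}\kappa+\frac{6\rho}\kappa\le\frac{42\rho}\kappa\le42\gamma.$$

(iii) Take $s_0=u>2$ with $(u-1)^2<1/\rho$ and $\rho u<1$. Lemma 4.1 applies for large $\kappa$. It gives the root factor $1-\varphi(u)/\kappa+o(1/\kappa)$, where
$$\varphi(u)=u\Big[1-\frac{(1-\rho)\log(u-1)}{\log(u-1)-\log(1-\rho u)}\Big].$$
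We have $\varphi(2)=2$ and $\varphi'(2)=h(2\rho)/\log(1-2\rho)<0$, since $\rho<\rho_*$. So we can choose $u$ with $\varphi(u)<2$. On the other hand, $r_\star=1-2/(\kappa+1)$ for large $\kappa$. ∎

**Remark 4.2.** A single-step bound cannot separate $a$ from $\kappa$. Let $\rho=1/2$, $a\le1/10$, $\kappa\ge3$ and $s_0=u=2\theta\kappa/(\kappa+1)$. Lemma 4.1 applies with $\xi_*=1$. The map on $\log J$ is a circle rotation, so its orbit is periodic or dense. Hence $\xi$ returns to $1$, or approaches $1$ from below, along a subsequence. Evaluating one step at $\xi=1$ gives
$$\limsup_{t\to\infty}\frac{\Delta_{t+1}}{\Delta_t}\ge1-\frac{16a(1-a)\kappa}{(\kappa+1)^2}.$$

## 5. Application to canonical correlation analysis

In this section, we compute the Hessian spectrum for CCA, compare two metrics, and derive the resulting rates.

Let $\Sigma_{xx}\in\mathbb R^{d_x\times d_x}$ and $\Sigma_{yy}\in\mathbb R^{d_y\times d_y}$ be positive definite, and let $m<d:=\min\{d_x,d_y\}$. Let $\mathbf N=\operatorname{diag}(\mu_1,\dots,\mu_m)$ with $\mu_1>\dots>\mu_m>0$. CCA is the problem
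$$\min_{\mathbf U,\mathbf V}\ -\operatorname{tr}(\mathbf U^{\mathsf T}\Sigma_{xy}\mathbf V\mathbf N)\quad\text{s.t.}\quad\mathbf U^{\mathsf T}\Sigma_{xx}\mathbf U=\mathbf V^{\mathsf T}\Sigma_{yy}\mathbf V=\mathbf I_m.\tag{5.1}$$
Let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $\mathbf M=\Sigma_{xx}^{-1/2}\Sigma_{xy}\Sigma_{yy}^{-1/2}$. We assume that $\sigma_m>0$.

### 5.1. Condition numbers

Consider metrics of the form
$$\langle\xi_1,\Sigma_{xx}\eta_1\mathbf W_1\rangle+\langle\xi_2,\Sigma_{yy}\eta_2\mathbf W_2\rangle.$$
The left preconditioned metric $g^{\rm L}$ of [14] has $\mathbf W_1=\mathbf W_2=\mathbf I$. For $\delta>0$, the metric $g^\delta$ of [6] has
$$\mathbf W_1=\big(\operatorname{sym}(\mathbf U^{\mathsf T}\Sigma_{xy}\mathbf V\mathbf N)^2+\delta\mathbf I\big)^{1/2},\qquad\mathbf W_2=\big(\operatorname{sym}(\mathbf V^{\mathsf T}\Sigma_{xy}^{\mathsf T}\mathbf U\mathbf N)^2+\delta\mathbf I\big)^{1/2},$$
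where $\operatorname{sym}$ denotes the symmetric part.

For $i\le m$, put $\nu_i=\mu_i\sigma_i$. Let $w_i=1$ for $g^{\rm L}$ and $w_i=(\nu_i^2+\delta)^{1/2}$ for $g^\delta$. For $j>m$, put $\mu_j=\nu_j=w_j=0$.

For distinct singular values, the extreme eigenvalues below were computed in [14] and [6, Propositions 4.1 and 4.3].

**Proposition 5.1.** *Every global minimizer of (5.1) has the Morse–Bott property. The Hessian eigenvalues there are*
$$\lambda_{ij}^\pm=\frac{(\mu_i\pm\mu_j)(\sigma_i\pm\sigma_j)}{w_i+w_j}\qquad(1\le i\le m,\ i<j\le d),$$
*together with the numbers $\nu_i/w_i$, $i\le m$, if $d_x\ne d_y$.*

*Proof.* See Appendix C. ∎

We can write $\lambda^\pm_{ij}=(1\pm c_{ij})\,\omega_{ij}$, where
$$c_{ij}:=\frac{\mu_i\sigma_j+\mu_j\sigma_i}{\nu_i+\nu_j}\in[0,1],\qquad\omega_{ij}:=\frac{\nu_i+\nu_j}{w_i+w_j}.$$
Let $c<1$ be the largest $c_{ij}$ with $\sigma_i>\sigma_j$, and let $c=0$ if there is no such pair. Denote the condition numbers under the two metrics by $\kappa_{\rm L}$ and $\kappa_\delta$.

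The inequality $\kappa_\delta\le\kappa_{\rm L}$ is proved in [6, Proposition 4.5] for $\delta$ below an unspecified threshold. No threshold is needed.

**Proposition 5.2.** *If $\sigma_1>\dots>\sigma_{m+1}$, then $\kappa_\delta$ is nondecreasing on $(0,\infty)$, and*
$$\lim_{\delta\to0}\kappa_\delta=\frac{1+c}{1-c},\qquad\lim_{\delta\to\infty}\kappa_\delta=\kappa_{\rm L}.$$
*In particular, $\kappa_\delta\le\kappa_{\rm L}$ for every $\delta>0$.*

*Proof.* The limits follow from Proposition 5.1. Indeed, $\omega_{ij}\to1$ as $\delta\to0$, and $w_i/\sqrt\delta\to1$ for $i\le m$ as $\delta\to\infty$.

For $x,x'>0$, put
$$\Omega(x,x')=\frac{x+x'}{\sqrt{x^2+\delta}+\sqrt{x'^2+\delta}},\qquad\text{so that}\qquad\partial_\delta\log\Omega=-\frac1{2\sqrt{(x^2+\delta)(x'^2+\delta)}}.$$
Both $\Omega$ and $\partial_\delta\log\Omega$ increase in each of $x$ and $x'$. We have $\omega_{ij}=\Omega(\nu_i,\nu_j)$ for $j\le m$, and $\omega_{ij}=\Omega(\nu_i,\nu_i)$ for $j>m$.

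Fix $i$ and let $j$ increase in $\{i+1,\dots,m\}$. Then $\lambda^-_{ij}$ increases. So does $1-c_{ij}=(\mu_i-\mu_j)(\sigma_i-\sigma_j)/(\nu_i+\nu_j)$, while $\omega_{ij}$ decreases. Hence $\lambda_{ij}^+$ decreases. All remaining eigenvalues with index $i$ lie in $[\lambda^-_{i,m+1},\lambda^+_{i,m+1}]$.

Both extremes are therefore attained at pairs of the form $(i,i+1)$ or $(i,m+1)$. The corresponding arguments of $\Omega$ form a componentwise ordered chain
$$(\nu_1,\nu_1)\ge(\nu_1,\nu_2)\ge(\nu_2,\nu_2)\ge\dots\ge(\nu_m,\nu_m).$$
Thus $\kappa_\delta$ is the maximum of
$$\frac{(1+c_I)\,\omega_I}{(1-c_J)\,\omega_J}$$
over pairs $I,J$ in this chain. If $I$ lies below $J$, the ratio is at most $(1+c)/(1-c)$. That value is attained for some $I=J$, so these terms can be discarded. Every remaining term is nondecreasing in $\delta$, by the monotonicity of $\partial_\delta\log\Omega$. ∎

### 5.2. Improved local convergence rate

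**Corollary 5.3.** *Let $a\le1/10$, $\rho\ge1/2$, $s_0\ge1$ and $\delta>0$. Suppose that RGD under $g^\delta$ has nonzero gradients and converges to a global minimizer of (5.1). Put*
$$\varepsilon:=\frac{1-c}{\sqrt{1+\delta/\nu_m^2}}.$$

(i) *For arbitrary multiplicities of the singular values, the rate is at most $\max\{1-2a,\ (2-\varepsilon)/(2+\varepsilon)\}$.*

(ii) *If $\sigma_1>\dots>\sigma_{m+1}$, the rate is at most $\max\{1-2a,\ 1-\varepsilon\}$. If also $s_0=1$, it is at most $1-\varepsilon$.*

*Proof.* The numbers $\omega_{ij}$ and $\nu_i/w_i$ lie between $(1+\delta/\nu_m^2)^{-1/2}$ and $1$. Hence the positive eigenvalues lie in $[\varepsilon,2]$. In case (ii), all eigenvalues lie in $[\varepsilon,1+c]\subset[\varepsilon,2-\varepsilon]$. Theorem 2.4(ii) gives both maxima.

For the last claim, we may assume that $2a<\varepsilon$. Then $\lambda_{\max}<\theta$, and Lemma 3.1(b) forces $s_t=1$ for large $t$. Lemma 3.1(a) now gives $\|y_{t+1}\|\le(1-\varepsilon+o(1))\|y_t\|$, which implies the claim. ∎

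**Remark 5.4.** As $\delta\to0$, the bound $1-\varepsilon$ tends to $c$. The eigenvectors for $\lambda_{ij}^\pm$ have the form $(\eta_1,\mp\eta_2)$, so they have equal length in every block-diagonal metric. When $\sigma_1>\dots>\sigma_{m+1}$, every such metric therefore has $\kappa\ge(1+c)/(1-c)$. This is the classical argument of Forsythe and Straus [5]. Hence no block-diagonal metric with a constant stepsize has a linearized contraction factor below $c$.

## 6. Application to truncated SVD and tensor completion

The truncated SVD of a matrix is problem (5.1) with $\Sigma_{xx}=\mathbf I$, $\Sigma_{yy}=\mathbf I$ and $\Sigma_{xy}$ equal to that matrix. The metric $g^{\rm L}$ is then Euclidean, and all results of section 5 apply. The comparison of condition numbers is stated for this case in [6, Proposition 5.1], but the argument there covers small $\delta$. Proposition 5.2 proves it for every $\delta$.

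For the test problem of [6, section 5.3], $c=47/48$. Take $s_0=1$, $\rho=1/2$ and $a=10^{-4}$, and let $\delta\to0$. The factor in (1.2) is about $1-2.1\times10^{-6}$. Corollary 5.3 gives $(47/48)^2\approx0.959$.

In tensor ring completion [6, section 6], the cost $\frac12\|F\|^2$ is unchanged when two cores are scaled by reciprocal factors. The Hessian at a minimizer with nonzero cores is thus singular, and (1.2) gives no contraction.

Suppose that $F(x^*)=0$ and that $\mathrm DF$ has constant rank near $x^*$. Then the Morse–Bott property holds [12, section 1.2]. For the parameters $s_0=1$, $\rho=0.3$ and $a=2^{-13}$ used in [6], Theorem 2.4(i) applies to sequences converging to $x^*$, with
$$\gamma=\min\Big\{\lambda_{\min},\ 2^{-12},\ \frac{0.6}{\kappa+1}\Big\}.$$
With $\rho=1/2$ instead, Theorem 2.4(ii) raises the last entry to $2/(\kappa+1)$.

## 7. Conclusions and future works

We have determined the worst-case local rate of RGD with Armijo backtracking under an arbitrary metric. The answer is exact for $a\le1/10$ and $\rho\ge1/2$, and sharp in order for all parameters. It also shows a limit of preconditioning. In the exact regime, once $\kappa+1<1/a$, lowering $\kappa$ further does not improve the worst case over large initial stepsizes unless $a$ is increased.

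Several questions remain open. We have no exact formula for all $(a,\rho)$, in particular for small $\rho$ and large $\kappa$. Our analysis is local and does not quantify the time $T$, or the prefactor in Theorem 2.4(ii). The Riemannian conjugate gradient method with backtracking is not covered.

## Appendix A. Proof of Lemma 3.1

In the chart, the matrix of $g_{x^{(t)}}$ tends to $\mathbf I$. Also $\mathrm R_x(\eta)=x+\eta+O(\|\eta\|^2)$, uniformly near $x^*$. Hence the trial point with stepsize $s$ is $x^{(t)}-sy_t+o(\|y_t\|)$, uniformly for $s\in[0,s_0]$. Expanding the gradient at this point gives the first claim in (a).

Expanding $f$ shows that the left side of (2.1) minus the right side equals
$$\tfrac12\|y_t\|^2\big[s(\theta-sQ(y_t))+o(1)\big],$$
again uniformly in $s$. A fixed trial stepsize below $\theta/\lambda_{\max}$ therefore passes the test for all large $t$. Thus $\inf_t s_t>0$. Acceptance of $s_t$, and rejection of $s_t/\rho$ when $s_t\ne s_0$, give the rest of (b).

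For large $t$, let $z_t$ be a point of $\mathcal S$ nearest to $x^{(t)}$ in the chart, and put $d_t=x^{(t)}-z_t$. Then $z_t\to x^*$, and $z_t$ is a local minimizer. The vector $d_t$ is orthogonal to $\mathrm T_{z_t}\mathcal S$, and these spaces converge to $\ker\mathbf H$. So the component of $d_t$ in $\ker\mathbf H$ is $o(\|d_t\|)$.

Taylor expansion at $z_t$ gives
$$y_t=\mathbf Hd_t+o(\|d_t\|),\qquad\Delta_t=\tfrac12\langle d_t,\mathbf Hd_t\rangle+o(\|d_t\|^2).$$
Hence $\|y_t\|$ is comparable to $\|d_t\|$, and the other two claims in (a) follow. ∎

## Appendix B. Proof of Theorem 2.4(iii)

Let $r=r_\star$, $\ell=1-r$ and $L=1+r$. Note that $\ell\le2/(\kappa+1)$. Given $\Lambda$, rescale so that $\max\Lambda=L$. Then $\lambda_1:=\min\Lambda\ge\ell$.

If $s_0L<\rho\theta$, every admissible pair has $s=s_0$ and $\ell\le s\lambda_1\le\theta\le L$. So $\Phi=p_{\lambda_1}$ works.

Otherwise, every admissible pair has $sL\ge\rho\theta$. Take $\Phi=p_{\lambda_1}^{L/2}p_L^{\ell/2}$, for which
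$$\Phi^+/\Phi=|1-s\lambda_1|^L\,|1-sL|^\ell.$$
There are three ranges of $s$.

- If $1/L\le s\le1/\lambda_1$, the weighted arithmetic–geometric mean inequality gives
$$\Phi^+/\Phi\le\Big(\frac L2(1-s\ell)+\frac\ell2(sL-1)\Big)^2=r^2.$$
- If $s>1/\lambda_1$, then $0<s\lambda_1-1\le1-2a$ and $sL\le4/\ell$. Hence $\Phi^+/\Phi\le(1-2a)(4/\ell)^\ell$. As $\ell\to0$, this bound tends to $1-2a$, whereas $r^2\to1$.
- If $\rho\theta\le sL<1$, then $\Phi^+/\Phi\le\exp(\ell(h(\rho\theta)-2))$. Here $h(\rho\theta)<0$ because $\rho\theta>2\rho_*$, whereas $r^2=\exp(-2\ell+O(\ell^2))$.

Thus $\Phi^+\le r^2\Phi$ whenever $\ell$ is below a threshold that depends only on $a$ and $\rho$. Proposition 3.2 applies. ∎

## Appendix C. Proof of Proposition 5.1

After the change of variables $(\mathbf U,\mathbf V)\mapsto(\Sigma_{xx}^{1/2}\mathbf U,\Sigma_{yy}^{1/2}\mathbf V)$, we may assume that $\Sigma_{xx}=\mathbf I$, $\Sigma_{yy}=\mathbf I$ and $\Sigma_{xy}=\mathbf M$.

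We first describe the minimizers, as in [13]. At a critical point, $\mathbf M\mathbf V\mathbf N=\mathbf U\mathbf S_1$ and $\mathbf M^{\mathsf T}\mathbf U\mathbf N=\mathbf V\mathbf S_2$ with $\mathbf S_1,\mathbf S_2$ symmetric. Put $\mathbf P=\mathbf U^{\mathsf T}\mathbf M\mathbf V$. Symmetry of $\mathbf P\mathbf N$ and $\mathbf P^{\mathsf T}\mathbf N$ gives $P_{ij}(\mu_i^2-\mu_j^2)=0$, so $\mathbf P$ is diagonal. Up to signs, the columns of $\mathbf U$ and $\mathbf V$ therefore extend to an SVD of $\mathbf M$.

The cost $-\sum_i\mu_iP_{ii}$ is minimal exactly when $P_{ii}=\sigma_i$ for all $i$. Hence the global minimizers form a single orbit of the compact group of orthogonal pairs $(\mathbf O_1,\mathbf O_2)$ with $\mathbf O_1\mathbf M\mathbf O_2^{\mathsf T}=\mathbf M$. In particular, they form an embedded submanifold $\mathcal S$.

Let $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_m)$. At a minimizer, the Hessian quadratic form does not depend on the metric and equals
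$$\langle\eta_1,\eta_1\Sigma\mathbf N\rangle+\langle\eta_2,\eta_2\Sigma\mathbf N\rangle-2\langle\eta_1,\mathbf M\eta_2\mathbf N\rangle.$$
Write $\eta_1=(X_{ji})$ and $\eta_2=(Y_{ji})$ in the SVD bases. Their top $m\times m$ blocks are skew-symmetric, so the free coordinates are those with $i\le m$ and $j>i$.

The Hessian form and the metric both split over these index pairs. For $j\le d$, their respective contributions are
$$(\nu_i+\nu_j)(X_{ji}^2+Y_{ji}^2)-2(\mu_i\sigma_j+\mu_j\sigma_i)X_{ji}Y_{ji}\qquad\text{and}\qquad(w_i+w_j)(X_{ji}^2+Y_{ji}^2).$$
The directions $X_{ji}=\mp Y_{ji}$ give the eigenvalues $\lambda_{ij}^\pm$. For $j>d$, only one coordinate is present, and it gives $\nu_i/w_i$.

The kernel is spanned by the directions $X_{ji}=Y_{ji}$ with $\sigma_i=\sigma_j$. Each is tangent to a curve of minimizers, obtained by rotating the $i$th and $j$th left and right singular vectors through the same angle. So the kernel is contained in the tangent space of $\mathcal S$. The reverse inclusion holds because the gradient vanishes on $\mathcal S$. ∎

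## References

[1] P.-A. Absil, R. Mahony, and R. Sepulchre, *Optimization Algorithms on Matrix Manifolds*, Princeton University Press, 2008.

[2] H. Akaike, *On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method*, Ann. Inst. Statist. Math., 11 (1959), pp. 1–16.

[3] E. de Klerk, F. Glineur, and A. B. Taylor, *On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions*, arXiv:1606.09365.

[4] Z. Feng, P. Henning, and Q. Tang, *Structure and symmetry of the Gross–Pitaevskii ground-state manifold*, arXiv:2603.28174.

[5] G. E. Forsythe and E. G. Straus, *On best conditioned matrices*, Proc. Amer. Math. Soc., 6 (1955), pp. 340–345.

[6] B. Gao, R. Peng, and Y.-x. Yuan, *Optimization on product manifolds under a preconditioned metric*, arXiv:2306.08873.

[7] R. Haycroft, L. Pronzato, H. P. Wynn, and A. A. Zhigljavsky, *Optimal experimental design and quadratic optimization*, Tatra Mt. Math. Publ., 39 (2008), pp. 115–123.

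[8] B. Mishra and R. Sepulchre, *Riemannian preconditioning*, SIAM J. Optim., 26 (2016), pp. 635–660.

[9] Z. Peng and B. Gao, *Preconditioning for quadratic matrix optimization via constraint reshaping*, arXiv:2611.26078.

[10] V. A. Pliss, *On a conjecture of Smale*, Differ. Uravn., 8 (1972), pp. 268–282.

[11] L. Pronzato, H. P. Wynn, and A. A. Zhigljavsky, *Dynamical Search*, Chapman & Hall/CRC, 2000.

[12] Q. Rebjock and N. Boumal, *Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions*, arXiv:2303.00096.

[13] H. Sato and T. Iwai, *A Riemannian optimization approach to the matrix singular value decomposition*, SIAM J. Optim., 23 (2013), pp. 188–212.

[14] B. Shustin and H. Avron, *Faster randomized methods for orthogonality constrained problems*, arXiv:2106.12060.

[15] S. S. Y. Tan, A. Varvitsiotis, and V. Y. F. Tan, *Analysis of optimization algorithms via sum-of-squares*, arXiv:1906.04648.

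[16] S. Yang and Y.-x. Yuan, *The sharp worst-case asymptotic rate of the Barzilai–Borwein method in $\mathbb R^d$ and Hilbert spaces*, arXiv:2608.07839.

[17] S. Yang and Y.-x. Yuan, *$R$-linear convergence of Barzilai–Borwein methods on strictly convex quadratics via closed-cone homogeneous dynamics*, arXiv:2609.12100.
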